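# The Price of Order in Ordinal Optimisation Under Additive Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether ordinal optimisation loses anything by using the order of noisy observations in place of their values, when only the variance of the additive noise is known. We determine the best worst-case success probability under both kinds of information, to first order as the noise grows. The answer depends on the selection size. With one selected candidate, order can lose up to half of the advantage over blind picking, and the exact loss is given by a ground-state energy. For Gaussian performances, there is a loss at every goal percentile except the median. With two or more selected candidates, the loss disappears. In both cases, the relative ranks chosen by an optimal rule must be distributed, in the limit, as a product of three independent uniform variables. In particular, the horse race is not optimal.

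## 1 Introduction

Ordinal optimisation (OO) was proposed in [1] for search problems in which candidates can only be evaluated crudely. It rests on the ideas that order withstands noise better than value, and that a good candidate is much easier to find than the best one. Its standard rules are the blind pick and the horse race, which keeps the candidates that appear best [2].

Chin, Rowe, Shames, Manzie and Nešić [3] studied the probability that the horse race keeps at least one acceptable candidate. For Gaussian performances and Gaussian noise, they showed that it tends to one with the sample size at any noise-to-signal ratio. For unknown distributions, their guarantee is the blind-pick probability. Between these cases lies one that is common in simulation, where the noise-to-signal ratio is known but the shape of the noise is not. The horse race is optimal under a stochastic monotonicity condition [4], but heavy-tailed noise can make the best observations uninformative [5, 6]. It is then unclear which rule to use, or whether it should be ordinal at all.

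Minimising the efficacy of a rank statistic at fixed variance goes back to Hodges and Lehmann [7] and Chernoff and Savage [8]. The closest work to ours is by Drugov and Ryvkin [9], who design tournament prizes against regular noise of bounded entropy. They obtain logarithmic prizes and exponential worst-case noise, and our rule is a variance-constrained counterpart of their schedule. Ordinal and cardinal information are compared under large noise, for dynamic contests, in [10]. The criteria in [7–9] concern infinitesimal shifts of a fixed density. Here the noise may have structure on the scale of the performances, however large its variance. This structure changes the answer, and brings in an energy studied by Sütő [11] for dense particle systems.

Our contribution is a first-order solution of the problem stated in Section 2. Let the noise-to-signal ratio be $\xi^2$, the selection size $m$, and the fraction of acceptable candidates $\alpha$. Up to $o(1/\xi)$, the best guaranteed advantage over blind picking is $m(1-\alpha)^{m-1}/\xi$ times the following constant.

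| | $m=1$ | $m\ge2$ |
|---|---|---|
| Using values | $\mu$ | $\mu$ |
| Using order | $\kappa$ | $\mu$ |

Here $\mu$ is a covariance and $\kappa\in[\mu/2,\mu]$ is a ground-state energy. Section 3 establishes the first row. Section 4 establishes the second and describes the optimal rules. Section 5 considers high probability guarantees.

## 2 Preliminaries

### 2.1 Notation

The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Indicators are written $\mathbb I$, order statistics are written $Z_{r:n}$, and a prime on a random variable denotes an independent copy. We put $\Lambda(t)=\max\{1-|t|,0\}$ and $\widehat k(\omega)=\int_{\mathbb R}k(t)e^{-i\omega t}dt$. An integral without limits or differential, such as $\int D$, is over $[0,1]$.

Unless stated otherwise, asymptotics are as $\xi\to\infty$, with $m$, $\alpha$ and the performance distribution fixed. We use three functions on $(0,1]$:
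$$J(u)=\tfrac12\log^2u,\qquad w(u)=-J'(u)=\frac{\log(1/u)}u,\qquad v(u)=u\log(1/u),$$
with $v(0)=0$. The first is the density of a product of three independent uniform variables on $[0,1]$.

### 2.2 Formulation of Ordinal Optimisation

Let the performance $X$ have a continuous distribution with unit variance and $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. Fix $\alpha\in(0,1)$ and $a$ with $\Pr(X\le a)=\alpha$. A candidate is *acceptable* on the event $A=\{X\le a\}$.

The noise $Y$ is independent of $X$. Its law $G$ belongs to the class $\mathcal G_\xi$ of all laws with variance at most $\xi^2$. We observe $Z=X+Y$ for each of $n$ i.i.d. candidates.

A *rule* selects at most $m$ candidates from the observations, possibly at random. It succeeds if one of them is acceptable. Its *advantage* is its success probability minus the blind-pick probability $p_0=1-(1-\alpha)^m$. We write $c_m=m(1-\alpha)^{m-1}$.

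A rule is *ordinal* if it sees only the ranking of the observations. The ranking is independent of the sorted pairs $(Z,X)$, so an ordinal rule amounts to random ranks $R_1,\dots,R_m$, independent of those pairs. Repetitions are allowed. The horse race has $R_i=i$.

Let $F$ be the distribution function of $Z$. It is continuous, so $U=F(Z)$ is uniform. Put $h(u)=\Pr(A\mid U=u)$. Given the observations, candidates are acceptable independently, with probabilities $h(U_i)$. Hence an ordinal rule has
$$p_{\mathrm{success}}=1-\mathbb E\prod_{r\in\{R_1,\dots,R_m\}}\bigl(1-h(U_{r:n})\bigr).\tag{2.1}$$

### 2.3 Problem Statement

**Problem 2.1 (Order versus value).** Let $p^{\mathrm V}(m,\alpha,\xi)$ be the supremum of $\inf_{G\in\mathcal G_\xi}p_{\mathrm{success}}$ over all sample sizes and rules. Let $p^{\mathrm O}(m,\alpha,\xi)$ be the same supremum over ordinal rules. As $\xi\to\infty$:

(a) evaluate $p^{\mathrm V}$,

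(b) evaluate $p^{\mathrm O}$,

(c) describe the ordinal rules that attain $p^{\mathrm O}$.

## 3 Selection by Value Under Additive Noise

This section addresses Problem 2.1(a), after collecting some identities.

### 3.1 Distribution-Free Identities

Let $\Delta$ have the law of $X'-X$ given $X\le a<X'$. Thus $\Delta$ is the gap between an unacceptable and an acceptable performance. Define
$$\mu=-\operatorname{Cov}(X,\mathbb I_A)=\alpha(1-\alpha)\mathbb E\Delta,\qquad k(t)=\tfrac12\alpha(1-\alpha)\Pr(\Delta>|t|).$$
The kernel $k$ is continuous, non-increasing in $|t|$ and exponentially decaying, with $k(0)>0$. For Gaussian $X$, we have $\mu=\phi(\Phi^{-1}(\alpha))$. Also put $g=h-\alpha$ and
$$D(u)=\int_0^ug(x)dx,\quad \beta(x)=\mathbb E[(\mathbb I_A-\alpha)\mathbb I_{\{X\le x\}}],\quad H(z)=\mathbb E[(\mathbb I_A-\alpha)\mathbb I_{\{Z\le z\}}].$$

**Lemma 3.1.** For every $G\in\mathcal G_\xi$:

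(a) The functions $\beta,H,k$ are non-negative with integral $\mu$, and $H(z)=\mathbb E\beta(z-Y)=D(F(z))$. The function $D$ is 1-Lipschitz, with $0\le D(u)\le\min\{u,1-u\}$.

(b) $\frac12\mathbb E[\beta(X+t)+\beta(X-t)]=k(t)$, and $\int D=\mathbb Ek(Y-Y')$.

(c) $\int_{\mathbb R}v(F(z))dz\le\sqrt{1+\xi^2}$.

*Proof.* See Appendix A.1. Part (c) is the known bound of cumulative entropy by standard deviation (cf. [12]). ∎

### 3.2 Worst-Case Success Probability

The worst noise will be a reflected exponential, and we will also need its perturbations. A *profile* is a function $I(u)=u+\varphi(u)$, where $\varphi$ is smooth and compactly supported in $(0,1)$, and $I'\ge1/2$.

Given a profile, let $S\le0$ have the distribution function $\Psi$ that solves $\Psi'=I(\Psi)$ on $(-\infty,0]$ with $\Psi(0)=1$. By Hoeffding's covariance identity, its variance is
$$\sigma_I^2=\int_0^1\!\!\int_0^1\frac{\min\{u,x\}-ux}{I(u)I(x)}\,du\,dx.\tag{3.1}$$
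When $I(u)=u$, the variable $-S$ is standard exponential and $\sigma_I=1$.

**Lemma 3.2 (Smooth noise).** If $Y=sS$, then $g(u)\le\mu I'(u)/s+O(s^{-2})$ as $s\to\infty$, uniformly in $u$.

*Proof.* See Appendix A.2. ∎

**Proposition 3.1 (Selection by value).** We have
$$p^{\mathrm V}(m,\alpha,\xi)=p_0+c_m\mu/\xi+O(\xi^{-2}).$$
The upper bound holds even for rules that know $G$.

*Proof.* See Appendix A.3. ∎

## 4 Selection by Order Under Additive Noise

This section contains the main results. We introduce $\kappa$, construct rules, and then construct noise against which no ordinal rule does better.

### 4.1 Connection to a Ground-State Energy

**Definition 4.1.** For $L>0$ and a random variable $W$ on $[0,L]$, let
$$\mathcal E(L,W)=L\sum_{j\in\mathbb Z}\mathbb Ek(W-W'+jL),\qquad \kappa=\inf_{L,W}\mathcal E(L,W).$$
Put $\gamma_1=\kappa$, and $\gamma_m=\mu$ for $m\ge2$.

Thus $\kappa$ is the least energy per unit length of a periodic mass distribution of unit density, with pair potential $k$. The criterion in (b) below is known in that setting [11].

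**Proposition 4.1 (Range of the energy).**

(a) $\mu/2\le\kappa\le\mu$.

(b) $\kappa=\mu$ if and only if $\widehat k\ge0$ everywhere.

(c) For Gaussian $X$, we have $\kappa=\mu$ if and only if $\alpha=1/2$. Moreover, $\kappa/\mu\to1/2$ as $\alpha\to0$.

*Proof.* See Appendix B.1. ∎

### 4.2 Success Probability Lower Bounds

Our rules draw $V_1,\dots,V_m\in(0,1]$ and select the ranks $R_i=\lceil nV_i\rceil$.

**Lemma 4.1 (One selection).** Let $m=1$ and let $V_1$ have density $J$. If $n\to\infty$ and $\xi\to\infty$ at any relative rate, the worst-case advantage is at least $(\kappa-o(1))/\xi$.

*Proof.* See Appendix B.2. ∎

This rule needs no knowledge of $\alpha$, $\xi$ or the law of $X$.

For $m\ge2$, we occasionally select two nearby ranks. Put $\eta=1/(\xi\sqrt{\log\xi})$ and
$$K(t)=\int_\eta^1\bigl[\Lambda(t/\ell)-\Lambda(t/\eta)\bigr]\frac{d\ell}\ell .$$
Then $K\ge0$, and its integral is $b=1-\eta-\eta\log(1/\eta)\in(0,1)$. Fix $\varepsilon\in(0,1/2)$ and draw the $V_i$ in one of three ways.

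1. With probability $\varepsilon$, they are independent, $V_1$ has density $2(1-u)$, and the others are uniform.
2. With probability $\varepsilon(1-\alpha)b/4$, all except $V_2$ are independent uniforms, and $V_2=V_1+T\bmod1$. Here $T$ is independent with density $K/b$.
3. Otherwise, they are independent with density $J$.

**Lemma 4.2 (Two or more selections).** For $m\ge2$ and sufficiently large $n=n(\xi)$, this rule has worst-case advantage at least $((1-2\varepsilon)c_m\mu-o(1))/\xi$.

*Proof.* See Appendix B.3. ∎

**Remark 4.1.** The idea is as follows. Noise concentrated near a lattice sorts the candidates into clusters, with the acceptable ones at the front of each. A single rank cannot be aimed at these fronts, because the noise can displace them by an unknown number of places. However, two suitably close ranks have negatively correlated outcomes wherever the clusters lie. Spreading the lag $T$ over many scales captures this gain while limiting the loss under other noise laws.

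### 4.3 Success Probability Upper Bound

For an ordinal rule, let $\pi$ be the density of $U_{R_\iota:n}$, where $\iota$ is uniform on $\{1,\dots,m\}$. It is a polynomial of degree less than $n$ and does not depend on $G$.

**Lemma 4.3 (Unfavourable noise).** Fix a profile $I$. Uniformly over sample sizes and ordinal rules, the worst-case advantage is at most
$$\frac1\xi\Bigl(c_m\gamma_m\,\sigma_I\int\pi I'+o(1)\Bigr).$$

*Proof.* For $m\ge2$, take $Y=\xi S/\sigma_I$. By (2.1), the failure probability is at least $\mathbb E\prod_{i=1}^m(1-h(U_{R_i:n}))$. Apply Lemma 3.2 to each factor and expand the product. For $m=1$, see Appendix B.4. ∎

### 4.4 The Price of Order

Combining these lemmas answers Problem 2.1(b).

**Theorem 4.1 (Price of order).** We have $p^{\mathrm O}(m,\alpha,\xi)=p_0+c_m\gamma_m/\xi+o(1/\xi)$. Consequently,
$$\lim_{\xi\to\infty}\frac{p^{\mathrm O}-p_0}{p^{\mathrm V}-p_0}=\begin{cases}\kappa/\mu,&m=1,\\[2pt]1,&m\ge2.\end{cases}$$

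*Proof.* The upper bound is Lemma 4.3 with $I(u)=u$. The lower bound follows from Lemma 4.1, or from Lemma 4.2 on letting $\varepsilon\to0$. Proposition 3.1 gives the ratio. ∎

Call a family of ordinal rules, indexed by $\xi$, *asymptotically optimal* if its worst-case success probability is $p^{\mathrm O}-o(1/\xi)$. The next result addresses Problem 2.1(c).

**Theorem 4.2 (Uniqueness of the rank distribution).** In every asymptotically optimal family, $n\to\infty$ and $R_\iota/n$ converges in law to a product of three independent uniform variables.

*Proof.* Let $\nu$ be a subsequential weak limit of the laws $\pi(u)du$. Take a smooth $\varphi$ compactly supported in $(0,1)$, and apply Lemma 4.3 with $I=u+t\varphi$. For all small $|t|$,
$$\sigma_I\Bigl(1+t\int_{[0,1]}\varphi'\,d\nu\Bigr)\ge1,$$
with equality at $t=0$. Since $\int_0^1(\min\{u,x\}-ux)x^{-1}dx=v(u)$, equation (3.1) gives $d\sigma_I/dt=-\int w\varphi$ at $t=0$. Therefore
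$$\int_{[0,1]}\varphi'\,d\nu=\int w\varphi=\int J\varphi'.$$
It follows that $\nu$ has density $J+C$ on $(0,1)$ for a constant $C$. As $J(1)=0$, we have $C\ge0$. As $\int J=1$, we have $C=0$, and there is no mass at the endpoints.

Finally, $J$ is not a polynomial, so $n\to\infty$. Hence $U_{R_\iota:n}-R_\iota/n\to0$ in probability. ∎

**Corollary 4.1.** The horse race is not asymptotically optimal for any choice of $n(\xi)$. If $m\ge2$ and $\kappa<\mu$, neither is any rule with i.i.d. ranks.

*Proof.* The first claim follows from Theorem 4.2. For the second, condition on the sample and apply Jensen's inequality. The worst-case success probability is then at most $1-(1-p^{\mathrm O}(1,\alpha,\xi))^m=p_0+c_m\kappa/\xi+o(1/\xi)$. ∎

## 5 High Probability Guarantees of Success

Exponential noise also gives a ceiling at every finite $\xi$. For Gaussian $X$ and $I(u)=u$, inequality (A.1) reads $h\le\Phi(\Phi^{-1}(\alpha)+1/\xi)$. Hence
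$$p^{\mathrm O}\le p^{\mathrm V}\le1-\bigl[1-\Phi(\Phi^{-1}(\alpha)+1/\xi)\bigr]^m.\tag{5.1}$$
The table compares this with [3, Table 1], for $\alpha=0.01$ and correlation $\rho=(1+\xi^2)^{-1/2}$.

| $\rho$ | Gaussian noise: $n$ sufficient for 0.99 with $m=1$ | Unknown noise: ceiling with $m=1$ | Unknown noise: $m$ necessary for 0.99 |
|---|---|---|---|
| 0.3 | $3.289\times10^{51}$ | 0.0222 | $\ge206$ |
| 0.6 | $8.703\times10^{11}$ | 0.0575 | $\ge78$ |
| 0.9 | 16744 | 0.397 | $\ge10$ |

When only the variance of the noise is known, a large sample cannot replace a large selection.

## 6 Conclusion

Under large noise of unknown shape, order can cost up to half of the attainable advantage when one candidate is selected. A second selection removes this cost to first order.

Several questions remain. We have not quantified the remainder in Theorem 4.1 or the sample size in Lemma 4.2. The proof of that lemma relies on a factor $\log\xi$, so its rule may approach the limit slowly. The exact values at finite $\xi$ are also open, as is the minimiser in Definition 4.1 for Gaussian $X$ with $\alpha\ne1/2$.

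## Appendix A: Proofs of Section 3 Results

### A.1 Proof of Lemma 3.1

(a) We have $\beta(x)=\Pr(X\le x<X',\ X\le a<X')$, which is non-negative with integral $\mu$. The other claims follow from the definitions, Fubini's theorem and $|g|\le1$.

(b) For $t\ge0$, let $\psi(x)=\frac12(\mathbb I_{\{x<-t\}}-\mathbb I_{\{x>t\}})$. The left side equals $\mathbb E[(\mathbb I_A-\alpha)\psi(X-X')]$. As $\psi$ is odd, this is $\mathbb E[\psi(X-X');X\le a<X']=k(t)$. Next, $\int D=\mathbb EH(Z)=\mathbb E\beta(X+Y-Y')$, and $Y-Y'$ is symmetric.

(c) By Hoeffding's identity, $\operatorname{Cov}(Z,\log U)=\int_{\mathbb R}v(F(z))dz$. Apply Cauchy–Schwarz, using $\operatorname{Var}(\log U)=1$. ∎

### A.2 Proof of Lemma 3.2

Let $f=I(\Psi)$ on $(-\infty,0]$, and extend it by $f(y)=e^y$ for $y>0$. Then $(\log f)'=I'(\Psi)$ is bounded and Lipschitz on $\mathbb R$.

Given $Z=z$, the law of $X$ is its prior tilted by $f((z-x)/s)$ and then conditioned on $X\ge z$. The conditioning cannot increase the probability of $A$, so
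$$\Pr(A\mid Z=z)\le\frac{\mathbb E[f((z-X)/s);A]}{\mathbb Ef((z-X)/s)}.\tag{A.1}$$
Uniformly in $z$,
$$\frac{f((z-X)/s)}{f(z/s)}=1-I'(\Psi(z/s))\frac Xs+O\bigl(s^{-2}X^2e^{C|X|/s}\bigr).$$
The right side of (A.1) is therefore $\alpha+\mu I'(\Psi(z/s))/s+O(s^{-2})$. Finally, $F(z)=\Psi(z/s)+O(1/s)$ because $\Psi$ is Lipschitz. ∎

### A.3 Proof of Proposition 3.1

Every rule succeeds with probability at most $1-(1-\sup h)^m$. Lemma 3.2 with $I(u)=u$ and $s=\xi$ gives the upper bound.

For the lower bound, let $\zeta(t)=\min\{(t-1)^2,\xi^2\}$ and let $\bar Z$ be the sample mean. Make $m$ independent draws, with probabilities proportional to $\zeta((Z_i-\bar Z)/\xi)$. This rule is shift invariant, so assume $\mathbb EX=\mathbb EY=0$.

The remainder $r(t)=(t-1)^2-\zeta(t)$ satisfies $|r'(t)|\le2(t-1)^2/\xi$. Thus $\mathbb E|r(Z/\xi)-r(Y/\xi)|=O(\xi^{-2})$, uniformly over $\mathcal G_\xi$. As $Y$ is independent of $A$, expanding the square gives
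$$\mathbb E[(\mathbb I_A-\alpha)\zeta(Z/\xi)]=2\mu/\xi+O(\xi^{-2}).$$
In particular, $\mu/\xi\le\mathbb E\zeta(Z/\xi)\le2+\xi^{-2}$ for large $\xi$.

Fix such a $\xi$ and let $n\to\infty$. Since $\zeta$ is bounded and Lipschitz, Chebyshev's inequality shows that the conditional success probability of one draw converges in probability, uniformly over $\mathcal G_\xi$, to
$$\frac{\mathbb E[\zeta(Z/\xi);A]}{\mathbb E\zeta(Z/\xi)}\ge\alpha+\frac\mu\xi-O(\xi^{-2}).$$
The draws are conditionally independent, which gives the result. ∎

## Appendix B: Proofs of Section 4 Results

Throughout, fix $d>0$ with $k(d)>0$.

**Lemma B.1.** Suppose $V=(V_1,\dots,V_m)$ has a density. As $n\to\infty$, the success probability of the ranks $\lceil nV_i\rceil$ tends to $1-\mathbb E\prod_i(1-h(V_i))$, uniformly in $G$.

*Proof.* The ranks are distinct with probability tending to one. The law of $\widetilde V=(U_{\lceil nV_i\rceil:n})_i$ does not depend on $G$, so by (2.1) it suffices to show that it tends to that of $V$ in total variation. By $L^1$ approximation, we may assume that $V$ has a continuous density $P$ on the closed cube.

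Write $\mathbb E_0$ for expectation when $V$ is uniform. In that case $\widetilde V$ is uniform given distinct ranks, and $\widetilde V-V\to0$ in probability. Uniformly over $|f|\le1$,
$$\mathbb Ef(\widetilde V)=\mathbb E_0[P(V)f(\widetilde V)]=\mathbb E_0[P(\widetilde V)f(\widetilde V)]+o(1)=\mathbb Ef(V)+o(1).\qquad∎$$

### B.1 Proof of Proposition 4.1

Uniform $W$ gives $\mathcal E=\mu$, so $\kappa\le\mu$.

(b) The continuous periodic function $L\sum_jk(\cdot+jL)$ has Fourier coefficients $\widehat k(2\pi r/L)$. If these are non-negative, each of its Fejér means has expectation at least $\widehat k(0)=\mu$ at $W-W'$. Hence $\mathcal E\ge\mu$. Conversely, suppose $\widehat k(\omega)<0$ with $\omega>0$. Take $L=2\pi/\omega$ and give $W$ the density $(1+\cos\omega y)/L$. Then $\mathcal E=\mu+\widehat k(\omega)/2<\mu$.

(a) We have $k(t)\ge\frac12\alpha(1-\alpha)\mathbb E\Lambda(t/\Delta)$. The right side has a non-negative Fourier transform and integral $\mu/2$. Apply the argument in (b) to it.

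(c) Let $X$ be standard Gaussian. By antisymmetry,
$$\omega\widehat k(\omega)=\mathbb E[\sin\omega(X'-X);X\le a]=e^{-\omega^2/2}\int_{|a|}^\infty\sin(\omega x)\phi(x)dx.$$
Integration by parts gives
$$\omega^2e^{\omega^2/2}\,\widehat k(\omega)=\phi(a)\cos(\omega a)-\int_{|a|}^\infty x\phi(x)\cos(\omega x)dx.$$
For $a=0$ this is non-negative, since $\int_0^\infty x\phi(x)dx=\phi(0)$. For $a\ne0$ it takes negative values, since the integral vanishes as $\omega\to\infty$.

As $\alpha\to0$, we have $\mathbb E\Delta\to\infty$. Also $\operatorname{Var}\Delta\le2$, because truncating a Gaussian to a half-line reduces its variance. Take $W=0$ and $L=(1+\varepsilon)\mathbb E\Delta$. Chebyshev's inequality gives
$$\frac{\mathcal E}\mu=\frac{1+\varepsilon}2\Bigl(1+2\sum_{j\ge1}\Pr(\Delta>jL)\Bigr)\longrightarrow\frac{1+\varepsilon}2.$$
Now let $\varepsilon\to0$. ∎

### B.2 Proof of Lemma 4.1

The advantage is $\int\pi g=\int w_nD$, where $w_n=-\pi'$. Let $P_r=\Pr(R_1=r)$ and let $B$ be binomial with parameters $(n-2,u)$. Differentiating the mixture of order statistic densities gives $w_n(u)=n(n-1)\mathbb E[P_{B+1}-P_{B+2}]$.

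As $w$ is convex, $P_r-P_{r+1}\ge w(r/n)/n^2$. By Jensen's inequality and $w(u)\ge1-u$,
$$w_n(u)\ge\frac{n-1}n\,w\Bigl(\frac{(n-2)u+1}n\Bigr)\ge\frac{1-u}4.\tag{B.1}$$

It suffices to consider sequences of noise laws along which the advantage is $O(1/\xi)$. Since $D\le1-u$, we then have $(\int D)^2\le4\int w_nD=O(1/\xi)$. By Lemma 3.1(b), every interval of length $d$ has $G$-mass at most $(\int D/k(d))^{1/2}=O(\xi^{-1/4})$.

Put $r=\log^2\xi$. Every interval of length $2r$ has $G$-mass $o(1)$, while $\Pr(|X|>r)$ and $\sum_{j\ge1}k(2rj)$ are $o(1/\xi)$.

Fix $0<u_0<\dots<u_N<1$ and choose $z_i$ with $F(z_i)=u_i$. Put
$$\delta_i=u_i-u_{i-1},\qquad L_i=z_i-z_{i-1},\qquad T_i=[z_{i-1}+r,\ z_i-r].$$
The preceding estimates give $G(T_i)\ge\delta_i-o(1)$, so eventually $L_i\ge2r$. By Lemma 3.1,
$$\int_{u_{i-1}}^{u_i}D\,du=\mathbb E[\beta(X+Y-Y');z_{i-1}\le Z\le z_i]\ge\mathbb E[k(Y-Y');Y,Y'\in T_i]-\Pr(|X|>r).$$

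For $y,y'\in T_i$ and $j\ne0$, we have $|y-y'+jL_i|\ge2r|j|$. Apply Definition 4.1 with period $L_i$ and with $W$ distributed as $Y-z_{i-1}$ given $Y\in T_i$. This yields
$$\int_{u_{i-1}}^{u_i}D\,du\ge\frac{\kappa(\delta_i-o(1))^2}{L_i}-o(1/\xi).$$

Let $\underline w_i,\underline v_i$ be the minima of $w,v$ on $[u_{i-1},u_i]$. On this interval $w_n\ge(1-o(1))\underline w_i$ by (B.1). Also $\sum_i\underline v_iL_i\le\sqrt{1+\xi^2}$ by Lemma 3.1(c). Cauchy–Schwarz now gives
$$\liminf\ \xi\int w_nD\ge\kappa\Bigl(\sum_i\delta_i\sqrt{\underline w_i\underline v_i}\Bigr)^2.$$
Refine the partition and let its endpoints approach 0 and 1. The sum tends to $\int_0^1\log(1/u)du=1$. ∎

### B.3 Proof of Lemma 4.2

By Lemma B.1, we may use the limiting success probability, choosing $n(\xi)$ so that the error is $o(1/\xi)$.

*Step 1: the paired draw.* Extend $g$ and $D$ with period one. Let $C(t)=\int_0^1g(u)g(u+t)du$ and
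$$Q_\ell=\frac1\ell\int_0^1\bigl(D(u+\ell)-D(u)\bigr)^2du=\int_{\mathbb R}\Lambda(t/\ell)C(t)dt.$$
Since $D$ is non-negative and 1-Lipschitz, $Q_\ell\le\frac2\ell\int\min\{\ell,D\}^2$. Also $\int_0^\infty\min\{\ell,x\}^2\ell^{-2}d\ell=2x$ for $x\ge0$. This gives the Gagliardo–Nirenberg type bound $\int_0^\infty Q_\ell\,d\ell/\ell\le4\int D$. In the paired draw, therefore,
$$b\,\mathbb E[g(V_1)g(V_2)]=\int_{\mathbb R}K(t)C(t)dt\le4\int D-Q_\eta\log(1/\eta).$$

The three ways of drawing have respective advantages
$$2(1-\alpha)^{m-1}\!\int D,\qquad-(1-\alpha)^{m-2}\mathbb E[g(V_1)g(V_2)],\qquad(1-\alpha)^m-\Bigl(1-\alpha-\int wD\Bigr)^m.$$
The total advantage is thus at least
$$(1-2\varepsilon)\Bigl[(1-\alpha)^m-\Bigl(1-\alpha-\int wD\Bigr)^m\Bigr]+\varepsilon(1-\alpha)^{m-1}\Bigl[\int D+\frac{Q_\eta}4\log\frac1\eta\Bigr].\tag{B.2}$$

Again it suffices to consider sequences with advantage $O(1/\xi)$. Each term of (B.2) is non-negative, so
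$$\int wD=O(1/\xi),\qquad\int D=O(1/\xi),\qquad Q_\eta/\eta=O\bigl((\log\xi)^{-1/2}\bigr).\tag{B.3}$$
It remains to prove $\liminf\xi\int wD\ge\mu$.

*Step 2: local constancy.* Let $\bar D(u)=\eta^{-1}\int_u^{u+\eta}D(x)dx$. Then $|\bar D-D|\le\eta$ and $\int(\bar D')^2=Q_\eta/\eta$. For each fixed $M$,
$$\mathbb E\sup_{|t|\le M/\xi}|D(U+t)-D(U)|\le2\eta+\frac{2M}\xi\sqrt{Q_\eta/\eta}=o(1/\xi).\tag{B.4}$$

Let $X^*$ have density $\beta/\mu$, independently of $(X,Y)$. Then $Z^*=X^*+Y$ has density $H/\mu$. Put $U^*=F(Z^*)$.

With $q_j=G([jd,(j+1)d))$, Lemma 3.1(b) gives $\sum_jq_j^2\le\int D/k(d)$. By Cauchy–Schwarz, $Y-Y'$ lies in any given interval of length $2r$ with probability at most $(2r/d+3)\sum_jq_j^2$. For fixed $r$, it follows from (B.3) that
$$\mathbb E[F(Z+r)-F(Z-r)]=\Pr(|Z-Z'|\le r)=O(1/\xi).$$
Since $Z^*-Z$ has a fixed law, $\xi(U^*-U)$ is tight. By (B.4), $\xi(H(Z^*)-H(Z))\to0$ in probability.

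Moreover, $\xi H(Z^*)$ is bounded away from zero in probability, because
$$\Pr(\xi H(Z^*)\le\delta)\le\Pr(|Z^*-\mathbb EY|>M\xi)+2M\delta/\mu,$$
and the first term on the right is $O(M^{-2})$. Hence $H(Z)/H(Z^*)\to1$ in probability.

*Step 3: conclusion.* By Cauchy–Schwarz and Lemma 3.1(c),
$$\Bigl(\mathbb E\sqrt{w(U)v(U^*)H(Z)/H(Z^*)}\Bigr)^2\le\mathbb E[w(U)H(Z)]\;\mathbb E\frac{v(U^*)}{H(Z^*)}\le\frac{\sqrt{1+\xi^2}}\mu\int wD.$$
The square root on the left converges in law to $\log(1/U)$, which has mean one. Fatou's lemma gives $\liminf\xi\int wD\ge\mu$. ∎

### B.4 Proof of Lemma 4.3 for One Selection

Fix $L,W$ as in Definition 4.1, with energy $\mathcal E$. Let $M$ be large and put $q=M^{-6}$. In this proof, $o(\cdot)$ refers to $s\to\infty$ with $M$ fixed. The constants in $O(\cdot)$ do not depend on $M$, provided $s$ is large enough given $M$. All estimates are uniform in the rule.

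*Step 1: the noise.* Let $\widetilde S$ have the law of $S$ given $S\ge-M$, independently of $W$. Let $N=\lfloor s\widetilde S/L\rfloor$ and let $T$ be standard exponential. Define
$$Y_0=W+LN,\qquad Y_\pm=s(\pm M^2-MT).$$
Subscripts $0,\pm$ mark the objects associated with these noises. For $\tau\in(0,q)$, put
$$G^\tau=(1-q)G_0+\tau G_-+(q-\tau)G_+.$$
The corresponding $F^\tau$ and $H^\tau$ are the same mixtures. The variance of $G^\tau$ is at most $s^2(\sigma_I^2+O(M^{-2}))$.

Draw $\tau$ from a smooth density $\chi$ supported in $(0,q)$, with $\chi^{(j)}=O(q^{-1-j})$ for $j\le2$. We will show that the mean advantage satisfies
$$s\,\mathbb E_\tau\int_{\mathbb R}\pi(F^\tau)\,dH^\tau\le\mathcal E\int\pi I'+O(1/M)+o(1).\tag{B.5}$$
Some value of $\tau$ then obeys the same bound. Taking $s=\xi/(\sigma_I+\varepsilon)$ with $\varepsilon$ small, $\mathcal E$ close to $\kappa$, and $M$ large proves the lemma.

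*Step 2: reduction to a fixed quantile.* Lemma 3.2, for exponential noise at scale $sM$, gives $dH_\pm\le\frac{2\mu}{sM}dF_\pm$. Since $\int_{\mathbb R}\pi(F^\tau)dF^\tau=1$, these two components contribute at most $2\mu/M$ to (B.5). Also $dH_0\le0$ on $(s,\infty)$, because $Z_0\le a+L$ on $A$.

Write $F^\tau=F_*+\tau\Sigma$, where $F_*=(1-q)F_0+qF_+$ and $\Sigma=F_--F_+$. We have
$$F_\pm(z)=\mathbb E\min\bigl\{1,\ e^{\mp M}e^{(z-X)/(sM)}\bigr\}.$$
It follows that $\Sigma(z)\ge\frac14e^{z/(sM)}$ for $z\le0$. As $e^{-M}=O(q^4)$, it also follows that
$$1-F_-,\quad F_+,\quad sF_-',\quad sF_+'\quad\text{are }O(q^4)\text{ on }\Omega=[-2Ms,s].\tag{B.6}$$
For $z\le s$, a change of variable gives $\mathbb E_\tau\pi(F^\tau(z))=\int_0^1\pi(u)\theta_u(z)du$, where
$$\theta_u=\frac1\Sigma\,\chi\Bigl(\frac{u-F_*}\Sigma\Bigr).$$
So (B.5) follows once we show, uniformly in $u\in[0,1]$, that
$$s\int_{-\infty}^s\theta_u\,dH_0\le\mathcal EI'(u)+O(q)+o(1).\tag{B.7}$$

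*Step 3: integration by parts.* We have $|dH_0|\le dF_0$ and $Y_0\ge-Ms-L$. Hence the integral of $\theta_u\,dH_0$ over $z<-2Ms$ is at most
$$O(q^{-1})\,\mathbb E\bigl[e^{|X|/(sM)};X<L-Ms\bigr]=o(1/s).$$
At both endpoints of $\Omega$, we have $H_0\le\min\{F_0,1-F_0\}=o(1/s)$. On $\Omega$, the chain rule and (B.6) give
$$d\theta_u=-(1-q)\bigl[\chi'(u-(1-q)F_0)+O(q)\bigr]dF_0+O(q/s)\,dz.$$
Using $\int_{\mathbb R}H_0\,dz=\mu$, the left side of (B.7) is therefore at most
$$(1-q)\int_0^1sD_0(x)\bigl[\chi'(u-(1-q)x)+O(q)\bigr]dx+O(q)+o(1).\tag{B.8}$$

*Step 4: the energy.* Let $\widetilde\Psi$ and $\widetilde f$ be the distribution function and density of $\widetilde S$. Let $P(i)=\Pr(N=i)$. For continuous $\zeta$ on $[0,1]$, Lemma 3.1(a) gives
$$s\int\zeta D_0=\sum_{j\in\mathbb Z}\mathbb E\bigl[\zeta(F_0(Z_0))\,\beta(X+W-W'+jL)\,sP(N-j)\bigr].$$
Almost surely, $F_0(Z_0)\to\widetilde\Psi(\widetilde S)$ and $sP(N-j)\to L\widetilde f(\widetilde S)$. Both $sP$ and $\sum_j\beta(\cdot+jL)$ are bounded. By dominated convergence and Lemma 3.1(b),
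$$s\int\zeta D_0\longrightarrow\mathcal E\int\zeta\widetilde I,\qquad\widetilde I(x)=\frac{I(\delta+(1-\delta)x)}{1-\delta},\quad\delta=\Psi(-M)=O(q^4).$$
This is weak convergence of finite positive measures, so it is uniform over bounded equicontinuous families of $\zeta$.

As $\widetilde I=I+O(q^4)$, expression (B.8) equals
$$\mathcal E(1-q)\int_0^1I(x)\chi'(u-(1-q)x)dx+O(q)+o(1).$$
Integrate by parts. The boundary term is non-positive, since $I(0)=0$ and $I(1)=1$. The main term is thus at most
$$\mathcal E\int_0^1I'(x)\chi(u-(1-q)x)dx.$$
The weight $\chi(u-(1-q)x)$ has integral at most $1/(1-q)$ and is supported on $|x-u|\le q$. Since $I'$ is positive and Lipschitz, (B.7) follows. ∎
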